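\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Mimamsa}{M\={\i}m\={a}\d{m}s\={a}}
\newcommand{\bMDL}{\mathsf{bMDL}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\p}[1]{\mathsf{#1}}

\title{From deontic principles to sequent rules: the existence of a finite cut-free calculus is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From deontic principles to sequent rules}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Basic {\Mimamsa} deontic logic extends $\p{S4}$ by axioms without nested modalities, and the construction of its cut-free sequent calculus contains one manual step. We determine how far this step can be automated. For axioms of this shape we characterise when there is a finite cut-free calculus in the same rule format, and give a procedure which finds one whenever it exists. Existence itself is undecidable, already for Horn axioms added to basic {\Mimamsa} deontic logic or to the least classical modal logic $\p{E}$. It remains undecidable if hypersequents, analytic cuts and infinitely many rules are allowed, provided that inferences preserve truth in a model, have short descriptions and can be checked in polynomial space. For these more liberal calculi, and operators of arity up to three, existence is not even semi-decidable.
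\end{abstract}

\section{Introduction}

Ciabattoni, Freschi, Genco and Lellmann \cite{CFGL} formalised interpretative principles (\emph{ny\={a}ya}s) of the {\Mimamsa} school as three Hilbert axioms, obtaining the logic $\bMDL$. Their analysis of conflicting obligations rests on a cut-free calculus for it. The axioms are translated into rules mechanically, but the rules must then be saturated under cuts, and this is done by hand. Since they propose to formalise further principles, including those of individual authors, the step has to be repeated for each new set of axioms. Can a machine perform it, or at least tell whether it can succeed?

We answer this for axioms of the same shape as those of $\bMDL$, which we call \emph{principles} (Def.~\ref{def:principle}). A finite cut-free calculus in the format of \cite{CFGL} can be found automatically whenever there is one (Thm.~\ref{thm:criterion}). Our main result is that failure cannot be detected. From a Turing machine $M$ we compute a finite set of Horn principles such that:
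\begin{itemize}
\item if $M$ halts, the logic has a finite cut-free sequent calculus in that format;
\item otherwise it is $\p{EXPSPACE}$-hard and has no analytic sequent or hypersequent calculus.
\end{itemize}
Here \emph{analytic} (Def.~\ref{def:analytic}) permits cuts and infinite sets of rules. It requires that derivations use polynomially many formulae, and that inferences preserve truth in a model and have short codes which can be checked in polynomial space. So the problem is undecidable for every notion of calculus between these two extremes.

The result holds for a single unary operator, with or without $\p{S4}$ (Thm.~\ref{thm:main}), and for extensions of $\bMDL$ in its own language (Thm.~\ref{thm:variants}). If the signature may vary, three occurrences of operators other than $\Box$ per axiom suffice, whereas with two a finite calculus always exists. With operators of arity up to three, the existence of an analytic calculus is not even semi-decidable (Thm.~\ref{thm:notre}).

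\paragraph{Related work.}
For certain classes of substructural axioms, analytic rules can be generated automatically \cite{CGT}. For modal axioms without nesting, saturation is developed in \cite{SP,PS,LP11,LP13}. In general it produces infinitely many rules, and the $\p{PSPACE}$ bounds of \cite{SP,LP11} depend on further conditions which are checked for each logic separately. Thm.~\ref{thm:cut} below is a variant of these results. Non-existence of calculi for given logics is studied in universal proof theory \cite{IJ}.

Many properties of modal logics are undecidable when arbitrary axioms \cite[Ch.~17]{CZ}, \cite{CT} or first-order frame conditions \cite{Mich} are allowed. In those settings there are undecidable logics to work with. In contrast, every extension of $\p{E}$ by finitely many axioms without nesting is decidable \cite{Lewis}. The closest result to ours is the undecidability of boundedness for Datalog \cite{GMSV}, from which we take the idea of running a machine along a long derivation. Boundedness is however decidable for monadic Datalog \cite{CGKV}, and our simulation has to use the Boolean structure of the arguments. Representing a grid by the sizes of disjoint parts is related to Larrauri's constructions for promise constraint satisfaction \cite{Larrauri}.

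\section{A Format for Deontic Principles}

Formulae are built from variables using the Boolean connectives, $\Box$, and finitely many further operators $\heartsuit$ of positive arity. An \emph{atom} is a formula $\heartsuit(\varphi_1,\dots,\varphi_n)$. It is \emph{flat} if its arguments are Boolean formulae. A \emph{flat implication} is a formula $\bigwedge\Phi\to\bigvee\Psi$, where $\Phi,\Psi$ are finite sets of flat atoms.

\begin{definition}\label{def:principle}
A \emph{principle} is a schema $\Box\alpha\wedge\bigwedge\Phi\to\bigvee\Psi$, where $\alpha$ is Boolean and $\Phi,\Psi$ are finite sets of flat atoms. Its \emph{width} is $|\Phi|+|\Psi|$, its \emph{body} is $\Phi$, and it is \emph{Horn} if $|\Psi|\le 1$. For a finite set $\A$ of principles, $\Lg(\A)$ extends $\p{S4}$ by $\A$ and the congruence principles $\Box\bigwedge_i(p_i\leftrightarrow q_i)\wedge\heartsuit(\bar p)\to\heartsuit(\bar q)$. The $\Box$-free logic $\Lg_0(\A)$ extends classical logic by the same principles read as rules: from $\alpha$ infer $\bigwedge\Phi\to\bigvee\Psi$.
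\end{definition}

The logic $\bMDL$ is $\Lg(\A)$ for the three principles
\begin{align}
&\Box(p\to q)\wedge\Ob(p/r)\to\Ob(q/r),\label{ax1}\\
&\Box(q\to\neg p)\wedge\Ob(p/r)\wedge\Ob(q/r)\to\bot,\label{ax2}\\
&\Box(q\leftrightarrow r)\wedge\Ob(p/q)\to\Ob(p/r).\label{ax3}
\end{align}
For one unary operator, $\Lg_0(\emptyset)$ is $\p{E}$. All results stated for $\Lg$ also hold for $\Lg_0$. In the proofs one omits the rules for $\Box$ and replaces a hypothesis $\Box\alpha$ by the global assumption $\alpha$.

\subsection{From axioms to local models}

Let $X$ be a finite non-empty set. A \emph{fact} over $X$ is an expression $\heartsuit(Z_1,\dots,Z_n)$ with $Z_i\subseteq X$, and a \emph{literal} is a fact or its negation. An \emph{instance} of a principle is the clause $\bigwedge\Phi\to\bigvee\Psi$ on facts obtained by assigning subsets of $X$ to the variables so that $\alpha$ has value $X$. A \emph{local model} on $X$ is a set of facts satisfying all instances of $\A$. A set of literals is \emph{consistent} if it is true in some local model.

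If $f\colon Y\to X$ is a map and $I$ is a local model on $Y$, then $\{\heartsuit(\bar Z)\mid\heartsuit(f^{-1}\bar Z)\in I\}$ is a local model on $X$, because $f^{-1}$ is a Boolean homomorphism. Applying this also to a section of $f$ gives:
\begin{equation}\label{transfer}
\text{if $f$ is onto, then $S$ is consistent over $X$ iff $f^{-1}S$ is consistent over $Y$.}
\end{equation}

A \emph{model} is a finite rooted preorder $(W,R)$ with a valuation and, for each world $w$, a local model $I_w$ on $R[w]$. The operator $\Box$ is interpreted by $R$. An atom is true at $w$ if the truth sets of its arguments, restricted to $R[w]$, form a fact in $I_w$. The axioms are true at all worlds of a model, and the rules of the logic preserve this property.

When $X$ is a set of valuations we read a Boolean formula as the subset of $X$ on which it is true, and hence a flat atom as a fact. The following lemma is essentially known \cite{Lewis,Schroeder}.

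\begin{lemma}\label{lem:flat}
Let $\Phi,\Psi$ be finite sets of flat atoms, and let $X\neq\emptyset$ be the set of valuations of the variables of $\alpha,\Phi,\Psi$ which satisfy the Boolean formula $\alpha$. Then $\Box\alpha\wedge\bigwedge\Phi\to\bigvee\Psi$ is in $\Lg(\A)$ iff $\Phi\cup\neg\Psi$ is inconsistent over $X$.
\end{lemma}

\begin{proof}
A local model of $\Phi\cup\neg\Psi$ gives a countermodel with $W=X$ and $R$ universal. Conversely, represent each subset of $X$ by a Boolean formula. By congruence, every instance over $X$ then follows from $\Box\alpha$. If $\Phi\cup\neg\Psi$ is inconsistent, these finitely many clauses imply $\bigwedge\Phi\to\bigvee\Psi$ by propositional logic and congruence.\qed
\end{proof}

Call a family of literal sets $S_z$ over sets $X_z$, indexed by words $z$, \emph{succinct} if $X_z$ consists of bit strings of one length and the following can be computed from $z$ in polynomial time: a point of $X_z$, a circuit recognising $X_z$, and $S_z$ with its arguments given by circuits. Then inconsistency of $S_z$ reduces in polynomial time to derivability of flat implications. Indeed, take a variable for each input bit and each gate. Map a valuation to its input string if this lies in $X_z$ and all gates have their correct values, and to the given point otherwise. This map is onto, and the preimages of the arguments are defined by short formulae, so \eqref{transfer} and Lem.~\ref{lem:flat} apply.

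\section{Proof Theory of the Logics $\Lg(\A)$}

Sequents $\Gamma\seq\Delta$ are pairs of finite sets of formulae, and $\Gamma^\Box$ is the set of boxed formulae in $\Gamma$. The \emph{base calculus} has the initial sequents $\Gamma,\varphi\seq\varphi,\Delta$ and $\Gamma,\bot\seq\Delta$, the usual propositional rules with principal formulae kept in the premisses, and the rules $\p T$ and $\p 4$ below. A \emph{shallow rule} has the third form:
\[
\frac{\Gamma,\Box\varphi,\varphi\seq\Delta}{\Gamma,\Box\varphi\seq\Delta}\,\p T
\qquad
\frac{\Gamma^\Box\seq\varphi}{\Gamma\seq\Box\varphi,\Delta}\,\p 4
\qquad
\frac{\Gamma^\Box,\Sigma_1\seq\Pi_1\ \ \cdots\ \ \Gamma^\Box,\Sigma_m\seq\Pi_m}{\Gamma,\Phi\seq\Psi,\Delta}
\]
Here $\Phi,\Psi$ consist of atoms whose arguments are variables, no variable occurring twice, and $\Sigma_i,\Pi_i$ are sets of these variables. The rule is applied under any substitution, and its width is $|\Phi|+|\Psi|$. The deontic rules of \cite{CFGL} are of this form. A \emph{shallow calculus} for $\Lg(\A)$ extends the base calculus by shallow rules and derives, without cut, exactly the $\Gamma\seq\Delta$ with $\bigwedge\Gamma\to\bigvee\Delta\in\Lg(\A)$.

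For a non-empty set $X$ of valuations of the variables of $\Phi,\Psi$, let $[\Phi\seq\Psi,X]$ be the shallow rule with a premiss for \emph{every} $\Sigma\seq\Pi$ true throughout $X$. It is \emph{sound} if $\Phi\cup\neg\Psi$ is inconsistent over $X$. For $k\le\omega$, the calculus $\G_k$ extends the base calculus by all such sound rules of width at most $k$. For finite $k$ it is finite up to renaming, and computable from $\A$.

\begin{theorem}\label{thm:cut}
$\G_\omega$ is a shallow calculus for $\Lg(\A)$.
\end{theorem}

\begin{proof}
Let $\alpha$ define $X$. The premisses of $[\Phi\seq\Psi,X]$ give $\bigwedge\Gamma^\Box\to\alpha$, hence $\bigwedge\Gamma^\Box\to\Box\alpha$. So sound rules are derivable in $\Lg(\A)$ by Lem.~\ref{lem:flat}.

Next consider a principle. If its $\alpha$ is unsatisfiable, it is derivable using $\p T$. Otherwise replace the arguments of its atoms by distinct variables, and let $X$ consist of the tuples of values which these arguments take when $\alpha$ is true. The resulting rule is sound by \eqref{transfer}. After the arguments are substituted back, its premisses follow from $\Box\alpha$ by $\p T$ and propositional rules. So every axiom is derivable, and it remains to show that cut is admissible.

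We pass from $\Gamma\seq A,\Delta$ and $\Gamma,A\seq\Delta$ to $\Gamma\seq\Delta$ by induction on the size of $A$ and then on the sum of the heights. Weakening is admissible without increase of height. With one exception the cases are those for $\p{S4}$, since shallow rules treat their context as $\p 4$ does. In particular, if $A$ is introduced by $\p 4$ on the left and lies in the context of a shallow rule on the right, we cut $\Gamma^\Box\seq A$ against each premiss of that rule.

In the remaining case $A=\heartsuit(\varphi_1,\dots,\varphi_n)$ is principal in the rules $r_i=[\Phi_i\seq\Psi_i,X_i]$, $i=1,2$, which end the two derivations. Take their variables to be disjoint. Delete the atoms of $\Psi_1$ and $\Phi_2$ which are instantiated to $A$, and let $\Phi\seq\Psi$ be the union of what is left. For $b\in\{0,1\}^n$, take the valuations in $X_i$ which give every deleted atom of $r_i$ the argument values $b$, and let $X_i^b$ be the set of their restrictions to the remaining variables. Put $X=\bigcup_b X_1^b\times X_2^b$.

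If $X\ne\emptyset$, then $[\Phi\seq\Psi,X]$ is sound. Indeed, $Y=\{(x_1,x_2,b)\mid x_i\in X_i^b\}$ maps onto $X$ and into each $X_i$, and all deleted atoms become the same fact over $Y$. A local model of $\Phi\cup\neg\Psi$ on $Y$ would contradict the soundness of $r_1$ if this fact is false in it, and that of $r_2$ if it is true.

Let $\Sigma\seq\Pi$ be true throughout $X$, and split it into sequents $S_1,S_2$ in the variables of $r_1,r_2$. For each $b$, some $S_i$ is true throughout $X_i^b$. Add to this $S_i$ the variables of the deleted atoms of $r_i$, on the left where $b$ is $1$ and on the right where it is $0$. The result is a premiss of $r_i$. After substitution and weakening we therefore have, for every $b$, a derivation of
\[
\Gamma^\Box,\Sigma,\{\varphi_j\mid b_j=1\}\seq\{\varphi_j\mid b_j=0\},\Pi .
\]
Cuts on the smaller formulae $\varphi_j$ yield $\Gamma^\Box,\Sigma\seq\Pi$. If $X\neq\emptyset$ we now apply $[\Phi\seq\Psi,X]$. If $X=\emptyset$ we take $\Sigma=\Pi=\emptyset$ and weaken.\qed
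\end{proof}

Thus a cut-free calculus always exists if there is no restriction on its rules. A finite one exists under the following condition.

\begin{definition}
$\A$ is \emph{$k$-bounded} if every inconsistent set of literals, over any finite non-empty set, has an inconsistent subset of size at most $k$. It is \emph{bounded} if it is $k$-bounded for some finite $k$.
\end{definition}

\begin{theorem}\label{thm:criterion}
For finite $k\ge2$ the following are equivalent, and decidable given $\A$ and $k$:
\begin{enumerate}
\item $\A$ is $k$-bounded;
\item $\G_k$ is a shallow calculus for $\Lg(\A)$;
\item $\Lg(\A)$ has a shallow calculus with rules of width at most $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\to2$: Given a sound rule, keep at most $k$ atoms which witness its soundness and project $X$ to their variables. The new rule is sound by \eqref{transfer}, and its premisses are among the old ones. Now use Thm.~\ref{thm:cut}.

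$2\to3$ is immediate.

$3\to1$: By \eqref{transfer} and Lem.~\ref{lem:flat}, an inconsistent set is represented by a derivable sequent of flat atoms. This sequent is initial or is the conclusion of a shallow rule with empty $\Gamma^\Box$. So a subsequent with at most $k$ members is derivable, and it represents an inconsistent subset.

For decidability let $h$ be the maximum of $2k$ and the widths in $\A$. We claim that it suffices to test sets of at most $h$ literals. This is a finite test by \eqref{transfer}, since we may identify points which no argument separates. Suppose that the test succeeds. Call a clause \emph{good} if it has a subclause of size at most $k$ which is true in all local models. All instances are good. So are resolvents of good clauses, since they have such a subclause of size at most $2k$. Every non-tautological clause implied by a set of clauses has a subclause derivable from that set by resolution (see, e.g., \cite[Lem.~3.14]{SP}). Hence all clauses true in all local models are good.\qed
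\end{proof}

\begin{corollary}\label{cor:search}
Testing $k=2,3,\dots$ finds a finite shallow calculus for $\Lg(\A)$ whenever there is one. If all principles have width at most $2$, then $\G_2$ is such a calculus.
\end{corollary}

\begin{proof}
For the second claim, resolvents of clauses of size at most $2$ have size at most $2$.\qed
\end{proof}

\begin{example}
The corollary covers $\bMDL$. Now add aggregation, $\Ob(p/r)\wedge\Ob(q/r)\to\Ob(p\wedge q/r)$. The set $\{\Ob(X\setminus\{x\}/X)\mid x\in X\}$ is inconsistent. If the member for $x$ is omitted, the rest holds in the local model $\{\Ob(Z/X)\mid x\in Z\}$. So this logic has no finite shallow calculus.
\end{example}

\subsection{Analytic calculi}

In a case like the last one, we would try an infinite family of rules, hypersequents, or restricted cuts. The next definition allows all three.

A \emph{hypersequent} is a finite set of sequents. It \emph{holds} in a model if one of its members is true at all worlds. A \emph{calculus} is a set of \emph{steps}, each with finitely many hypersequents as premisses and one as conclusion. A step may be applied with the same side hypersequent added to all of these. Steps are named by strings, called \emph{codes}. The conclusion and each premiss must have size polynomial in the length of the code. It must be decidable in polynomial space whether a string is a code, and whether a given hypersequent is its conclusion or one of its premisses.

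\begin{definition}\label{def:analytic}
A calculus is an \emph{analytic calculus} for $\Lg(\A)$ if
\begin{enumerate}
\item whenever the premisses of a step hold in a model, so does its conclusion;
\item for some polynomial $q$ and every $\varphi\in\Lg(\A)$, the sequent $\seq\varphi$ has a derivation in which each code has length at most $q(|\varphi|)$ and the distinct formulae have total size at most $q(|\varphi|)$.
\end{enumerate}
\end{definition}

The length of derivations is not restricted. The first condition holds for all sequent rules which are sound for reasoning from global assumptions, as is needed for the consistency proofs in \cite{CFGL}. The second holds for the usual schematic calculi with the subformula property, with or without analytic cut. By Thm.~\ref{thm:criterion}, a logic with a finite shallow calculus has an analytic one.

\begin{lemma}\label{lem:pspace}
Suppose that all principles in $\A$ have non-empty bodies. If $\Lg(\A)$ has an analytic calculus, then derivability of flat implications is in $\p{PSPACE}$.
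\end{lemma}

\begin{proof}
Let $\varphi$ be a flat implication and $V$ the set of valuations of its variables. Regard each $v\in V$ as a world which sees only itself, has the empty local model, and falsifies all other variables. Truth at $v$ is computable in polynomial time. Given a set $\Theta$ of formulae and any map $\tau\colon\Theta\to\{0,1\}$, say that a hypersequent over $\Theta$ \emph{$\tau$-holds} if one of its members is true at every $v\in V$ and also under $\tau$. We claim that $\varphi\in\Lg(\A)$ iff
\begin{quote}
there is $\Theta\ni\varphi$ of total size at most $q(|\varphi|)$ such that, for every $\tau$ with $\tau(\varphi)=0$, some step over $\Theta$ with a code of length at most $q(|\varphi|)$ has premisses which all $\tau$-hold and a conclusion which does not.
\end{quote}
This condition can be checked in polynomial space.

If $\varphi\in\Lg(\A)$, let $\Theta$ be the set of formulae in a derivation as in Def.~\ref{def:analytic}. Its end sequent does not $\tau$-hold. Take a topmost inference whose conclusion does not $\tau$-hold. Its side hypersequent does not $\tau$-hold either, so the underlying step is as required.

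If $\varphi\notin\Lg(\A)$, add to $V$ a root which sees all worlds. By Lem.~\ref{lem:flat} and \eqref{transfer}, the root can be given a local model which falsifies $\varphi$. For any $\Theta$ let $\tau$ record the truth values at the root. Then $\tau$-holding means holding in this model, which every step preserves.\qed
\end{proof}

\section{Simulating Machines by Principles}

We first give principles which solve an $\p{EXPSPACE}$-hard problem and use up a fresh set, called a token, at each recursive step. A deep derivation therefore exhibits many disjoint tokens. We then add a clock which runs $M$ on any supply of disjoint tokens and derives $\bot$ if $M$ halts. The clock uses up tokens too. So if $M$ halts, every deep derivation contains a small inconsistency. Finally we code everything with one operator.

A \emph{program} is a finite set of Horn principles, here called \emph{clauses}, for unary operators, called \emph{predicates}. We use set notation, and write $\alpha$ as a side condition consisting of equations and inclusions. A \emph{derivation} from a set $F$ of facts is a finite tree with leaves in $F$, in which each inner node is the head of an instance whose body consists of its children. A set of literals is inconsistent iff its positive members derive a fact which it negates, or the whole body of an instance with head $\bot$.

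\subsection{A hard program}

The program $H$ consists of the following clauses, where $r=1,2$:
\begin{align*}
\text{(H1)}\ \ &\p{Gen}_r(x),\ \p{Half}(h),\ \p{Cnt}(d)\to\p{Gen}_r(x\setminus h)\quad\text{if }d\subseteq x\cap h;\\
\text{(H2)}\ \ &\p{Gen}_r(x),\ \p{Dom}(o)\to\p{Sl}_r(x)\quad\text{if }x\subseteq o;\\
\text{(H3)}\ \ &\p{Sl}_2(g),\ \p{Cls}(c)\to\p{Win}(w)\quad\text{if }c\cap g\subseteq w;\\
\text{(H4)}\ \ &\p{Win}(w\cup a),\ \p{Win}(w\cup b),\ \p{Sl}_1(a),\ \p{Sl}_1(b),\ \p{Sl}_2(g),\ \p{Mov}(u),\ \p{Pre}(l)\to\p{Win}(w)\\
&\qquad\text{if }w\cap(a\cup b)=\emptyset,\ \ (a\cup b)\cap g=u\cap g,\ \ w\cap g\subseteq l .
\end{align*}
A \emph{token} is a set $d$ for which $\p{Cnt}(d)$ or $\p{Sl}_1(d)$ holds.

\begin{lemma}\label{lem:H}
For every language $\mathcal L\in\p{EXPSPACE}$ there is a succinct family of sets $F_z$ of facts over sets $Y_z$ such that $H$ derives $\p{Win}(\emptyset)$ from $F_z$ iff $z\in\mathcal L$. The tokens derivable from $F_z$ are non-empty and pairwise disjoint.
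\end{lemma}

\begin{proof}
$\p{EXPSPACE}$ equals alternating exponential time \cite{CKS}. Take an alternating machine for the complement of $\mathcal L$. Quantify over its choices, and then existentially over the Cook--Levin table of its computation. This gives a quantified Boolean formula $Q_1x_1\dots Q_mx_m\,\chi$ of exponential size, with $\chi$ in conjunctive normal form, which is false iff $z\in\mathcal L$. Its literals and clauses can be named by strings in $V=\{0,1\}^n$, with $n$ polynomial in $|z|$, so that membership in the following sets is decidable in polynomial time.

If $v$ names a literal of $x_i$, then $E_v$ is the set of literals of $x_1,\dots,x_{i-1}$, and $A_v$ is $\{v\}$ if $Q_i=\forall$ and the set of both literals of $x_i$ if $Q_i=\exists$. For other $v$ both sets are empty. If $v$ names a clause, then $C_v$ is the set of complements of its literals. For other $v$ we put $C_v=V$.

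Let $Y_z$ consist of $V\times V$ and further points $e_{r,j}$ for $r=1,2$ and $1\le j\le n$. The set $F_z$ consists of
\begin{itemize}
\item $\p{Dom}(V\times V)$, all $\p{Cnt}(\{e_{r,j}\})$, and $\p{Gen}_r((V\times V)\cup\{e_{r,1},\dots,e_{r,n}\})$ for $r=1,2$;
\item $\p{Half}(\{e_{r,j}\}\cup\{(v_1,v_2)\mid\text{bit $j$ of $v_r$ is $\epsilon$}\})$ for all $r,j$ and $\epsilon\in\{0,1\}$;
\item $\p{Mov}(\{(v',v)\mid v'\in A_v\})$, and likewise $\p{Pre}$ for $E_v$ and $\p{Cls}$ for $C_v$.
\end{itemize}
Each use of (H1) removes one $e_{r,j}$ and fixes bit $j$ of coordinate $r$. Hence $\p{Sl}_1$ holds exactly of the sets $\{v\}\times V$, and $\p{Sl}_2$ of the sets $V\times\{v\}$. This proves the claim about tokens.

For $w=Z\times V$ and $g=V\times\{v\}$, the side condition of (H3) says $C_v\subseteq Z$. That of (H4) says that $a$ and $b$ list the elements of $A_v$, that these are not in $Z$, and that $Z\subseteq E_v$. Working up from the root of a derivation of $\p{Win}(\emptyset)$, we see that every argument of $\p{Win}$ has the form $Z\times V$ for a partial assignment $Z$.

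Let $x_j$ be the last variable in $Z$, with $j=0$ if $Z=\emptyset$. By induction on the derivation, every extension of $Z$ to $x_1,\dots,x_j$ falsifies $Q_{j+1}x_{j+1}\dots Q_mx_m\,\chi$. For (H3) this holds because $Z$ falsifies a clause. For (H4), with $v$ a literal of $x_i$, the induction hypothesis shows that every extension of $Z$ to $x_1,\dots,x_{i-1}$ falsifies $Q_ix_i\dots Q_mx_m\,\chi$, which suffices. Conversely, if $Z$ assigns exactly $x_1,\dots,x_j$ and falsifies the rest of the formula, then $\p{Win}(Z\times V)$ is derivable by downward induction on $j$.\qed
\end{proof}

\subsection{A clock}

Let $M$ be a deterministic Turing machine started at cell $0$ of a blank two-way tape. Write its configuration at time $t$ as a word $\rho_t(0)\dots\rho_t(2t+4)$ consisting of a marker $\triangleright$, the cells $-t-1,\dots,t+1$, and a marker $\triangleleft$. The state is recorded in the scanned cell.

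An \emph{instruction} $(s_0\dots s_l;j,s)$, where $l\le j\le2$, says that if $s_0\dots s_l$ starts at position $i$ of $\rho_t$, then $\rho_{t+1}(i+j)=s$. We use the instructions
\[
(\triangleright;0,\triangleright),\quad(\triangleright;1,\sqcup),\quad(\triangleleft;1,\sqcup),\quad(\triangleleft;2,\triangleleft),\quad(s_0s_1s_2;2,f(s_0,s_1,s_2)),
\]
where $\sqcup$ is the blank and $f$ gives the next content of the middle cell, reading markers as blanks. They are correct, and they produce every letter of $\rho_{t+1}$ from $\rho_t$.

The \emph{colours} are the letters together with a new symbol $\circ$. Write $B_j$ for $(b_1\cup\dots\cup b_j)\cap k_\circ$. The clock consists of (C0) for each $i\le4$, (C1) for each instruction, and (C2) for each letter $s$ containing the halting state:
\begin{align*}
\text{(C0)}\ \ &\to\p{Clk}(B_i\cup(a\cap k_{\rho_0(i)}));\\
\text{(C1)}\ \ &\textstyle\bigwedge_{h=0}^{l}\p{Clk}(w\cup B_h\cup(a\cap k_{s_h}))\to\p{Clk}(w\cup B_j\cup a\cup d\cup(a'\cap k_s));\\
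\text{(C2)}\ \ &\p{Clk}(w\cup(a\cap k_s))\to\bot .
\end{align*}
Each of these also requires that those of $a,a',d,b_1,b_2,\dots$ which occur in it are tokens, disjoint from each other and from $w$. It thus stands for one clause for each choice of $\p{Cnt}$ or $\p{Sl}_1$ for each token.

The program $H_M$ consists of $H$ and the clock, with the atoms $\p{Col}_s(k_s)$ for all colours $s$ added to the bodies of (H1), (H4) and (C0)--(C2). Give $\p{Gen}_r$ rank $1$, $\p{Sl}_r$ rank $2$, $\p{Win}$ and $\p{Clk}$ rank $3$, and the other predicates rank $0$. Inspection of the clauses shows:
\begin{description}
\item[(P1)] Each predicate in a body equals the head predicate, if there is one, or has smaller rank.
\item[(P2)] If an instance has head $P(x)$ and a body fact $P(x')$, then its body provides a fact $\p{Col}_s$ for every colour and a token $d$. If $P=\p{Clk}$, then $x'\subseteq x$ and $d\subseteq x\setminus x'$. Otherwise $x\subseteq x'$ and $d\subseteq x'\setminus x$.
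\end{description}

\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item If $M$ halts, there is an $N$ such that the clock derives $\bot$ from any list of $N$ pairwise disjoint tokens and any choice of one fact $\p{Col}_s$ for each colour. All arguments of $\p{Clk}$ in this derivation lie in the union of the tokens.
\item If $M$ does not halt, then for every $\mathcal L\in\p{EXPSPACE}$ there is a succinct family of sets $F'_z$ of facts, each consistent with $H_M$, such that $H_M$ derives $\p{Win}(\emptyset)$ from $F'_z$ iff $z\in\mathcal L$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $M$ halt at time $t_0$, and put $N=4t_0+5$. Name the tokens $a_0,\dots,a_{t_0}$, $d_0,\dots,d_{t_0-1}$ and $b_1,\dots,b_{2t_0+4}$. Put $w_{t,i}=B_i\cup\bigcup_{u<t}(a_u\cup d_u)$. We derive $\p{Clk}(w_{t,i}\cup(a_t\cap k_{\rho_t(i)}))$ for all $t\le t_0$ and $i\le 2t+4$. For $t=0$ use (C0). For the step use (C1) with $w=w_{t,i}$ and the tokens $a_t,a_{t+1},d_t,b_{i+1},\dots,b_{i+j}$. Finally apply (C2).

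2. Replace $Y_z$ by its product with the set of colours, replace all arguments in $F_z$ by their preimages, and add the facts $\p{Col}_s(Y_z\times\{s\})$. By \eqref{transfer}, derivability of $\p{Win}(\emptyset)$ is unchanged. The tokens are the preimages of the old ones. So they are pairwise disjoint, and each has a non-empty part of every colour.

We claim that every derivable argument of $\p{Clk}$ consists, for some $t$ and $i$, of $2t$ whole tokens, the $\circ$-parts of $i$ further tokens, and the $\rho_t(i)$-part of one more token. Such a description is determined by the intersections of the set with the tokens. The claim is clear for (C0). In (C1), the first body fact forces $w$ to consist of $2t$ whole tokens and $i$ $\circ$-parts for some $t,i$. The body facts then give $s_h=\rho_t(i+h)$ for all $h\le l$. Hence $s=\rho_{t+1}(i+j)$, and the head has the required form for $t+1$ and $i+j$. Since no $\rho_t$ contains the halting state, (C2) never applies.\qed
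\end{proof}

\subsection{One operator}

We now code all predicates by one unary operator $U$, attaching tags to the arguments. Principles contain no constants, so the tags must themselves be recognised by $U$-facts, and different steps of a derivation may use different tags. The coding is chosen so that (P2) survives this.

Identify the predicates other than $\p{Clk}$ with $1,\dots,c$, and note that $c\ge5$. Let $\mathcal K$ consist of the singletons $\{i\}$, the pairs $\{i,i+1\}$ and the set $\{1,2,3\}$, all within $\{1,\dots,c\}$.
\begin{itemize}
\item A \emph{palette} is a tuple $m_1,\dots,m_c$ of pairwise disjoint sets such that $U(\neg\bigcup_{i\in K}m_i)$ holds for all $K\in\mathcal K$.
\item An \emph{$i$-mark} is the $i$th member of a palette.
\item A \emph{key} is a tuple $m_1,\dots,m_c$ in which each $m_i$ is an $i$-mark. The marks may come from different palettes. We put $m_{\p{Clk}}=\emptyset$.
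\item A set $x$ \emph{fits} the predicate $P$ and the key $m$ if $x\cap m_i=\emptyset$ for all $i$, and $m_P\cap m_i=\emptyset$ for all $i\ne P$.
\end{itemize}
Each of these notions can be expressed in a body, using fresh variables, atoms and side conditions.

The set $\A_M$ is obtained from $H_M$ by replacing each atom $P(x)$ by $U(x\cup m_P)$, and adding to the body that $m$ is a key and that $x$ fits $P$ and $m$. Within a clause, the head shares its key with the body atoms which have the same predicate. Every other atom has a key of its own. Finally, for each $i$ we add the principle
\begin{equation}\label{clash}
\text{if $m$ and $m'$ are $i$-marks and $m\cap m'=\emptyset$, then $\bot$.}
\end{equation}
All these principles are Horn and have non-empty bodies.

\begin{lemma}\label{lem:halt}
If $M$ halts, then $\A_M$ is bounded.
\end{lemma}

\begin{proof}
Take $N$ from Lem.~\ref{lem:clock} and put $h=3N+1$. We first show that the set of leaves of a derivation is inconsistent if some branch has $h$ inner nodes. Suppose that a local model $I$ contains the leaves, and hence all nodes. Marks and keys below refer to $I$.

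Say that $y$ has \emph{type} $P$ if, for some key $m$, we have $m_P\subseteq y$ and $y\cap m_i=\emptyset$ for all $i\neq P$. The argument of a translated $P$-atom in the derivation has type $P$. No set has two types, since it would then contain one $i$-mark and be disjoint from another, contrary to \eqref{clash}. Nor is a set with a type of the form $\neg\bigcup_{i\in K}m_i$ for a palette $m$ and $K\in\mathcal K$. Such a complement contains $m_j$ for at least two indices $j$, and one of these again contradicts \eqref{clash}.

So a node produced by a clause with head predicate $P$ can be used by its parent only as the translation of a $P$-atom. By (P1), the branch has $N+1$ consecutive inner nodes $U(y_0),\dots,U(y_N)$ with the same head predicate $P$. Each step between them uses one key for body and head. Therefore, by (P2), the $y_j$ form an increasing or a decreasing chain, and there is a token $d_j$ in the difference of $y_{j-1}$ and $y_j$. The sets $d_1,\dots,d_N$ are pairwise disjoint and lie in $y^+\setminus y^-$, where $y^+$ and $y^-$ are the largest and the smallest member of the chain.

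Both $y^+$ and $y^-$ have type $P$. For each $i\ne P$ choose an $i$-mark disjoint from $y^+$, and if $P\neq\p{Clk}$ choose a $P$-mark contained in $y^-$. These marks form a key $m^*$, and every subset of $y^+\setminus y^-$ fits $\p{Clk}$ and $m^*$. The translations of the token facts and of the colour facts from (P2) hold in $I$, each with its own key. Hence the derivation of Lem.~\ref{lem:clock}.1 can be carried out in $I$, using $m^*$ for all $\p{Clk}$-atoms. This is a contradiction.

Now let $\beta$ be the largest size of a body in $\A_M$, and let $S$ be inconsistent. This is witnessed by at most $\beta$ derivations from $S$ and at most one negative literal. If all these derivations have height below $h$, at most $\beta^h+1$ members of $S$ are involved. Otherwise there is a subderivation of height exactly $h$. It has at most $\beta^h$ leaves, and they are inconsistent.\qed
\end{proof}

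\begin{lemma}\label{lem:nohalt}
If $M$ does not halt, then derivability of flat implications in $\Lg(\A_M)$ is $\p{EXPSPACE}$-hard.
\end{lemma}

\begin{proof}
Let $F'_z$ be as in Lem.~\ref{lem:clock}.2, over a set $Y$, and let $D$ be its closure under $H_M$. Let $X$ be the disjoint union of $Y$ and the \emph{tags} $1,\dots,c$. Code $P(x)$ by $U(x\cup\{P\})$ for $P\neq\p{Clk}$, and $\p{Clk}(x)$ by $U(x)$. Let $I$ consist of the codes of the members of $D$ and the facts $U(X\setminus K)$ for $K\in\mathcal K$.

The only palette in $I$ is $\{1\},\dots,\{c\}$. Indeed, every argument in $I$ misses a tag, so each member $m_i$ of a palette contains a tag. By disjointness it contains exactly one. For $K\in\mathcal K$, the complement of $\bigcup_{i\in K}m_i$ then contains at least two tags, so $\bigcup_{i\in K}m_i\in\mathcal K$. Thus $m_i=\{\pi(i)\}$ for a permutation $\pi$ preserving $\mathcal K$. The pairs force $\pi$ to be the identity or the reversal, and the triple excludes the reversal.

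Hence \eqref{clash} holds in $I$, and a set fits iff it is contained in $Y$. Given an instance of a translated clause with its body in $I$, intersect the values of the original variables with $Y$. This preserves the side conditions and leaves the arguments unchanged, so it gives an instance of $H_M$ with its body in $D$. It follows that $I$ is a local model. Conversely, every instance of $H_M$ over $Y$ translates into an instance over $X$, because $H_M$ uses only $\emptyset,\cup,\cap$ and $\setminus$.

Let $S_z$ consist of the facts $U(X\setminus K)$ for $K\in\mathcal K$, the codes of $F'_z$, and $\neg U(\{\p{Win}\})$. We have shown that $S_z$ is inconsistent iff $\p{Win}(\emptyset)\in D$, that is, iff $z\in\mathcal L$. The family $S_z$ is succinct.\qed
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
From a Turing machine $M$ one can compute a finite set $\A_M$ of Horn principles for one unary operator such that the following holds for both $\Lg(\A_M)$ and $\Lg_0(\A_M)$.
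\begin{enumerate}
\item If $M$ halts on the blank tape, the logic has a finite shallow calculus.
\item Otherwise the logic is $\p{EXPSPACE}$-hard and has no analytic calculus in the sense of Def.~\ref{def:analytic}.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part follows from Lem.~\ref{lem:halt} and Thm.~\ref{thm:criterion}. The second follows from Lem.~\ref{lem:nohalt} and Lem.~\ref{lem:pspace}, since $\p{PSPACE}\ne\p{EXPSPACE}$ by the space hierarchy theorem.\qed
\end{proof}

\begin{remark}
The logic $\Lg_0(\A_M)$ is an axiomatic extension of $\p{E}$. Each side condition $\alpha$ in $\A_M$ is true when all variables are false, so substituting $p\wedge\alpha$ for each variable $p$ turns it into a tautology. By congruence, the rule is equivalent to its conclusion under this substitution (cf.~\cite{Schroeder}). The resulting axioms have the form $U\varphi_1\wedge\dots\wedge U\varphi_l\to U\varphi$ or $U\varphi_1\wedge\dots\wedge U\varphi_l\to\bot$, with Boolean arguments.
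\end{remark}

\section{Applications to the Construction of Calculi}

We first transfer the main theorem to $\bMDL$, and show that the bound on the width in Cor.~\ref{cor:search} is sharp.

\begin{theorem}\label{thm:variants}
Thm.~\ref{thm:main} also holds with $\A_M$ replaced by
\begin{enumerate}
\item a set of Horn principles for $\Ob$ alone which contains the axioms of $\bMDL$; or
\item a set of Horn principles of width at most $3$, in a signature depending on $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases all bodies will be non-empty. So it suffices to preserve boundedness and the consistency or inconsistency of sets of $U$-literals.

1. Read $U(x)$ as $\Ob(\top/x)$ and add \eqref{ax1}--\eqref{ax3}. A local model of the new set restricts to one of $\A_M$. Conversely, a local model $I$ of $\A_M$ on $X$ gives the local model $\{\Ob(X/y)\mid U(y)\in I\}$.

Let $\A_M$ be $k$-bounded with $k\ge2$, and let $S$ be a set of $\Ob$-literals all of whose subsets of size at most $k$ are consistent. Put $F=\{U(y)\mid\Ob(x/y)\in S\text{ for some }x\}$. By \eqref{ax1}, each member of $F$ follows from one member of $S$. So $F$ is consistent, and its closure $I$ under $\A_M$ is a local model. Consider
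\[
\{\Ob(x'/y)\mid\Ob(x/y)\in S,\ x\subseteq x'\}\ \cup\ \{\Ob(X/y)\mid U(y)\in I\}.
\]
This set satisfies \eqref{ax1}, \eqref{ax3} and the translation of $\A_M$. A failure of \eqref{ax2} would come from at most two members of $S$. If it contained a fact negated in $S$, that fact would follow from at most $k-1$ members of $S$. Both are impossible, so $S$ is consistent.

2. For each principle $\Box\alpha\wedge A_1\wedge\dots\wedge A_l\to B$ of $\A_M$, with variables $\bar p$, take new operators $Q_1,\dots,Q_l$. Replace the principle by
\[
A_1\to Q_1(\bar p),\quad Q_j(\bar p)\wedge A_{j+1}\to Q_{j+1}(\bar p),\quad Q_j(\bar p)\to A_i\ \ (i\le j),\quad\Box\alpha\wedge Q_l(\bar p)\to B .
\]
The new local models are exactly the old ones expanded by $Q_j(\bar p)\leftrightarrow A_1\wedge\dots\wedge A_j$. An inconsistent set needs at most one negative literal, since the principles are Horn. Expand its positive $Q$-literals into their conjuncts. If the negative literal is a $Q$-literal, treat each of its at most $\beta$ conjuncts separately. If $\A_M$ is $k$-bounded, this gives an inconsistent subset of size at most $\beta k+1$.\qed
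\end{proof}

\begin{corollary}\label{cor:undec}
Consider any of the three classes of sets of principles in Thms.~\ref{thm:main} and~\ref{thm:variants}.
\begin{enumerate}
\item Every property which follows from having a finite shallow calculus and implies having an analytic calculus is undecidable.
\item Having a finite shallow calculus is $\Sigma^0_1$-complete. No computable function of $\A$ bounds the least width of such a calculus when there is one.
\end{enumerate}
\end{corollary}

\begin{proof}
The two theorems reduce the halting problem to each of these properties. Membership in $\Sigma^0_1$ is Cor.~\ref{cor:search}. A computable bound would make the problem decidable by Thm.~\ref{thm:criterion}.\qed
\end{proof}

The same construction shows that the complexity of these logics cannot be classified effectively.

\begin{corollary}
For finite sets $\A$ of Horn principles for one unary operator, it is undecidable whether $\Lg_0(\A)$ is in $\p{coNP}$, and whether it is in $\p{PSPACE}$.
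\end{corollary}

\begin{proof}
It suffices to show that $\Lg_0(\A)$ is in $\p{coNP}$ when $\A$ is $k$-bounded. We argue as Vardi \cite{Vardi} does for $\p{E}$. Without $\Box$, the shallow rules of $\G_k$ have only polynomially many applications to subformulae of $\varphi$, up to context. Guess a set $\mathcal T$ consisting of $\seq\varphi$ and some premisses of these applications. For each member guess a non-initial extension by subformulae which is saturated under the propositional rules. Check that every shallow rule applicable to one of the extensions has a premiss in $\mathcal T$.

If $\seq\varphi$ is underivable, the underivable sequents provide a successful guess. Conversely, after a successful guess, induction on derivations shows that no subsequent of any of the extensions is derivable.\qed
\end{proof}

\subsection*{Searching for analytic calculi}

Finite shallow calculi can at least be found by search. For analytic calculi, no search succeeds in exactly the cases in which one exists.

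\begin{theorem}\label{thm:notre}
For finite sets $\A$ of Horn principles with operators of arity at most $3$, neither the existence nor the non-existence of an analytic calculus for $\Lg(\A)$ is semi-decidable.
\end{theorem}

\begin{proof}
Non-existence is not semi-decidable by Thm.~\ref{thm:main}. For existence, let $M$ be a deterministic two-counter machine started in state $q_0$ with both counters zero. Halting of such machines is undecidable \cite{Minsky}. We construct principles which have an analytic calculus iff $M$ does \emph{not} halt, by making each step of $H$ wait for a complete run of $M$.

For each head predicate $P$ of $H$ and each state $q$ take a ternary operator $P_q$. In each clause of $H$ replace the head $P(t)$ by $P_{q_0}(t,y_0,y_0)$, and add $\p{Zero}(y_0)$ to the body. An increment, a decrement and a successful zero test of the first counter, leading from $q$ to $q'$, are represented respectively by
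\begin{gather*}
P_q(w,x,y),\ \p{Suc}(x,x')\to P_{q'}(w,x',y),\\
P_q(w,x',y),\ \p{Suc}(x,x')\to P_{q'}(w,x,y),\\
P_q(w,x,y),\ \p{Zero}(x)\to P_{q'}(w,x,y).
\end{gather*}
The second counter is treated likewise, and for the halting state $q$ we add $P_q(w,x,y)\to P(w)$. Call all these the \emph{machine clauses}. As in \cite{GMSV}, faulty counters must be excluded. We add principles making a binary operator $\p{Eq}$ symmetric and transitive, and
\begin{gather*}
\p{Zero}(x),\ \p{Zero}(y)\to\p{Eq}(x,y),\qquad\p{Suc}(x,x'),\ \p{Eq}(x',y),\ \p{Zero}(y)\to\bot,\\
\p{Suc}(x,x'),\ \p{Suc}(y,y')\to(\p{Eq}(x,y)\leftrightarrow\p{Eq}(x',y')),
\end{gather*}
the last being written as two Horn principles. In a local model, the domain of $\p{Eq}$ contains the $\p{Zero}$-sets and is closed under $\p{Suc}$ in both directions. On the $\p{Eq}$-classes, $\p{Suc}$ is an injective partial function, and the class of the $\p{Zero}$-sets has no predecessor. The component of that class is therefore an initial segment of $\mathbb N$. So any chain of machine clauses starting at the head of a modified $H$-clause follows the actual run of $M$.

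Suppose that $M$ halts. Add to $F_z$ a fact $\p{Zero}(c_0)$ and a $\p{Suc}$-path $c_0,c_1,\dots$ of distinct singletons which is long enough for the run, taking $n$ large enough in Lem.~\ref{lem:H}. The resulting set is consistent, and derives the same facts for the predicates of $H$ as before. By Lems.~\ref{lem:H} and~\ref{lem:pspace} there is no analytic calculus.

Suppose that $M$ does not halt. Let $S$ be an inconsistent set of literals, and call a fact \emph{old} if each of its arguments is an argument in $S$. We claim that $S$ has a refutation using only old facts. Derivations of $\p{Zero}$-, $\p{Suc}$- and $\p{Eq}$-facts contain only old facts, so we are done if $\bot$ is derivable. Otherwise the derivable facts form a local model, and one of them is negated in $S$.

A non-trivial derivation of a unary fact ends with a chain of machine clauses. This chain starts at a member of $S$, since $M$ does not halt, and so it uses only old facts. A derivation of an old ternary fact ends with a possibly empty chain of machine clauses, which leaves the first argument unchanged. The chain starts at a member of $S$ or at a modified $H$-clause, whose body is unary. Again all facts are old, which proves the claim.

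Let $k$ be the largest width of our principles. We show that $\G_k$ with cut is analytic. Take a derivation of $\seq\varphi$ in $\G_\omega$, and an application of $[\Phi\seq\Psi,X]$ in it. By the claim, $\Phi\seq\Psi$ follows by cuts from instances over $X$ whose arguments are named by variables of this rule, together with congruence clauses for variables denoting the same subset of $X$. By \eqref{transfer}, each of these is the conclusion of an application of a sound rule of width at most $k$, whose premisses are among those of $[\Phi\seq\Psi,X]$. After all applications are replaced in this way, every formula is a subformula of $\varphi$ or an atom with at most three subformulae of $\varphi$ as arguments. There are polynomially many of these.\qed
\end{proof}

\section{Conclusions and Future Work}

For principles of the shape used in $\bMDL$, a finite cut-free calculus can be constructed automatically at width two, and found by search whenever a shallow one exists. From width three on, if the signature may vary, no algorithm decides whether there is one, and passing to analytic cuts or hypersequents as in Def.~\ref{def:analytic} does not help. The principles in our reductions are artificial. They limit general methods, and do not say that any collection of attested \emph{ny\={a}ya}s lacks a good calculus.

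Three questions remain open. (i) Our coding into $\bMDL$ uses the second argument of $\Ob$, in which it is not monotone. Is boundedness decidable for a single monotone unary operator? (ii) Does Thm.~\ref{thm:notre} hold in the language of $\bMDL$? (iii) Is there a natural class of principles, containing aggregation and all principles of width two, for which the existence of an analytic calculus is decidable?

\begin{thebibliography}{99}
\bibitem{CZ} Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University Press (1997)
\bibitem{CKS} Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28(1) (1981)
\bibitem{CT} Chen, Q., Takahashi, T.: Most properties are undecidable for transitive tense logics. arXiv:2606.31863 (2026)
\bibitem{CFGL} Ciabattoni, A., Freschi, E., Genco, F.A., Lellmann, B.: {\Mimamsa} deontic logic: proof theory and applications. In: TABLEAUX 2015. Springer (2015); arXiv version (2017)
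\bibitem{CGT} Ciabattoni, A., Galatos, N., Terui, K.: From axioms to analytic rules in nonclassical logics. In: LICS 2008. IEEE (2008)
\bibitem{CGKV} Cosmadakis, S., Gaifman, H., Kanellakis, P., Vardi, M.Y.: Decidable optimization problems for database logic programs. In: STOC 1988. ACM (1988)
\bibitem{GMSV} Gaifman, H., Mairson, H., Sagiv, Y., Vardi, M.Y.: Undecidable optimization problems for database logic programs. J. ACM 40(3) (1993)
\bibitem{IJ} Iemhoff, R., Jalali, R.: Universal proof theory, TACL 2022 lecture notes. arXiv:2305.10888 (2023)
\bibitem{Larrauri} Larrauri, A.: Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639 (2025)
\bibitem{LP11} Lellmann, B., Pattinson, D.: Cut elimination for shallow modal logics. In: TABLEAUX 2011. Springer (2011)
\bibitem{LP13} Lellmann, B., Pattinson, D.: Constructing cut free sequent systems with context restrictions based on classical or intuitionistic logic. In: ICLA 2013, pp. 148--160. Springer (2013)
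\bibitem{Lewis} Lewis, D.: Intensional logics without iterative axioms. J. Philos. Logic 3 (1974)
\bibitem{Mich} Michaliszyn, J.: Decidability of elementary modal logics is undecidable. arXiv:2611.11199 (2026)
\bibitem{Minsky} Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
\bibitem{PS} Pattinson, D., Schr\"oder, L.: Generic modal cut elimination applied to conditional logics. Log. Methods Comput. Sci. 7(1:4) (2011)
\bibitem{Schroeder} Schr\"oder, L.: A finite model construction for coalgebraic modal logic. J. Log. Algebr. Program. 73 (2007)
\bibitem{SP} Schr\"oder, L., Pattinson, D.: PSPACE bounds for rank-1 modal logics. ACM Trans. Comput. Log. 10(2) (2009); arXiv:0706.4044
\bibitem{Vardi} Vardi, M.Y.: On the complexity of epistemic reasoning. In: LICS 1989. IEEE (1989)
\end{thebibliography}

\end{document}
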